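\documentclass[3p,times]{elsarticle}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[noend]{algpseudocode}
\usepackage{algorithm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}

\begin{document}

\begin{frontmatter}

\title{Least spillover in eigenvalue embedding of generic undamped piezoelectric systems with switched electrodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An undamped piezoelectric system with $n\ge2$ mechanical degrees of freedom and $m\ge2$ electrodes has $N=2^mn$ eigenvalues, $n$ for each choice of open and short-circuited electrodes. We ask how many of them an update of the mass and stiffness matrices has to move. If the $N$ eigenvalues are distinct, every sufficiently small update other than a change of coordinates moves at least $N/4$ of them, and this is sharp. For a generic system, we find the exact least number that must move when $p\le n$ open-circuit eigenvalues are replaced by generic nearby values. For a generic system with $m\ge3$, we also find all nontrivial updates, of any size, that move fewer than $N/4$ eigenvalues. Up to a change of coordinates there are $\binom m2N$ of them, and each moves exactly $N/4-1$. The case $m=2$ is different: two eigenvalues can be exchanged while all the others are kept.
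\end{abstract}

\end{frontmatter}

\section{Introduction}

The natural frequencies of a piezoelectric structure depend on the circuit attached to its electrodes. Shunt damping \cite{Hagood} relies on this fact, and so does state switching \cite{Clark}, in which an electrode alternates between open and short circuit. The free vibrations of an undamped finite element model are governed by the pencil
\begin{equation}\label{pencil}
P(\lambda)=\lambda M+K,\qquad
M=\begin{bmatrix}M_u&0\\0&0\end{bmatrix},\qquad
K=\begin{bmatrix}K_u&K_{u\phi}\\K_{u\phi}^T&K_\phi\end{bmatrix}.
\end{equation}
Here $M_u$ and $K_u$ are the symmetric mass and stiffness matrices, of order $n$, the symmetric matrix $K_\phi$ of order $m$ is the dielectric matrix, and $K_{u\phi}$ is the coupling matrix. We take the $m$ electrical unknowns to be the electrode potentials.

A \emph{state} is a subset $S$ of $[m]=\{1,\dots,m\}$: the electrodes in $S$ are open and the others are grounded. Its pencil $P_S$ is obtained from $P$ by deleting the rows and columns of the grounded electrodes. Its eigenvalues are the roots of $f_S=\det P_S$. By a \emph{system} we mean a real or complex symmetric pencil (\ref{pencil}) in which $M_u$ and all principal submatrices of $K_\phi$ are nonsingular. This includes the \emph{definite} systems, which are real with $M_u>0$, $K_u>0$ and $K_\phi<0$. Every $f_S$ then has degree $n$, so a system has
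\[
N=2^mn
\]
eigenvalues in all. We call the system \emph{simple} if they are distinct.

Eigenvalue embedding replaces a few eigenvalues of a model by prescribed ones. It is said to have no spillover if the other eigenpairs are kept. Such updates are known for quadratic models \cite{Chu07,Chu09} and for structured pencils \cite{Adhikari}. Zhao \cite{Zhao} constructed a parametric family of them for (\ref{pencil}). All these results concern a single pencil, which in \cite{Zhao} is that of the open-circuit state $S=[m]$. A switched structure has $2^m-1$ further states, and the update acts on them too. The number of eigenvalues moved by an update from $P$ to $\wt P$ is
\[
w(P,\wt P)=\sum_{S\subseteq[m]}\bigl(n-\deg\gcd(f_S,\wt f_S)\bigr).
\]
It is zero if the systems are \emph{equivalent}, that is, if $\wt P=W^TPW$ for a nonsingular complex matrix $W=\diag(T,D)$ with $D$ diagonal of order $m$. We study the following eigenvalue embedding problem with switched electrodes.

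\medskip
{\bf EEP-SE}: Given a system $P$ and numbers $\mu_1,\dots,\mu_p$, where $1\le p\le n$, find a system $\wt P$ that has these numbers as open-circuit eigenvalues and for which $w(P,\wt P)$ is least.
\medskip

Let $n,m\ge2$. We prove that for a generic system, and generic targets near $p$ of its open-circuit eigenvalues, the least value is
\begin{equation}\label{omega}
\omega_p=\begin{cases}
\frac N2\,(1-2^{-p}),&p\le m-1,\\[2pt]
\frac N2-(n+m-1-p),&p\ge m-1.
\end{cases}
\end{equation}
So assigning even one eigenvalue moves a quarter of all of them. The lower bound allows every entry of $M_u$ and $K$ to change by any amount, and it imposes nothing on eigenvectors. In particular it applies to the updates of \cite{Zhao}. For generic systems with $m\ge3$ we then classify all updates with $w<N/4$. One consequence is that any $3N/4+2$ eigenvalues, each given with its state, determine such a system up to equivalence, whereas $3N/4+1$ need not.

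Uniqueness from several complete spectra is a classical subject. See \cite[Remark 1.6]{Chelkak} for matrix Sturm--Liouville operators, where the data are noted to be overdetermined, and \cite{Maciazek} for nested principal submatrices. Our results measure the redundancy of the switching spectra one eigenvalue at a time. The closest earlier statement we know is Oeding's: two symmetric matrices of order at least four cannot differ in exactly one principal minor \cite{Oeding}. For $p\le m-1$, the numbers $\omega_p/n$ are generalized Hamming weights of the second-order Reed--Muller code \cite{Wei}, and our counting arguments follow the usual induction for that code. Comparing tangent spaces at a generic point to obtain global uniqueness is an idea from rigidity theory \cite{Connelly}.

Section 2 proves the bound $N/4$ for small updates of every simple system and solves the EEP-SE in the generic case. Section 3 treats updates of arbitrary size with $w<N/4$. Section 4 gives examples.

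\section{Eigenvalue embedding with least spillover}

Throughout, $n\ge2$ and $m\ge2$. \emph{Generic} means outside a proper algebraic subset, so a generic property holds for almost all definite systems. We write $f_1,f_{12}$ for $f_{\{1\}},f_{\{1,2\}}$, and a tilde marks the quantities of an updated system. Put
\[
G(\lambda)=K_\phi-K_{u\phi}^T(\lambda M_u+K_u)^{-1}K_{u\phi}.
\]
Then $f_S=f_\emptyset\det G_S$, where $G_S$ is the principal submatrix on $S$. Entries of $G$ are written $G_{jk}$.

A system is in \emph{normal form} if $M_u=I$, $K_u=\diag(a_1,\dots,a_n)$ and $K_\phi=(c_{jk})$ has all diagonal entries equal to $-1$. Writing $K_{u\phi}=(b_{lj})$, we identify it with the point
\[
x=\bigl((a_l),(b_{lj}),(c_{jk})_{j<k}\bigr)\in\C^d,\qquad d=n(m+1)+\tbinom m2,
\]
and we write $x_S$ for the coordinates of the subsystem $P_S$. In normal form,
\begin{equation}\label{G}
G_{jk}(\lambda)=c_{jk}-\sum_{l=1}^n\frac{b_{lj}b_{lk}}{\lambda+a_l}.
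\end{equation}
A simple system is brought to an equivalent normal form by using $M_u$-orthonormal eigenvectors of $P_\emptyset$ and scaling the electrodes. Locally, this normalization is a holomorphic submersion to $\C^d$.

Simple systems exist, and are therefore generic. Indeed, take
\begin{equation}\label{weak}
a_l=l,\qquad b_{lj}=\varepsilon(l+1)^j,\qquad K_\phi=-I.
\end{equation}
The eigenvalues of the state $S$ are $-l-\varepsilon^2\sum_{j\in S}(l+1)^{2j}+O(\varepsilon^4)$, and these are all distinct for small $\varepsilon>0$.

\begin{lem}\label{basic}
Let $P$ be simple.
\begin{enumerate}
\item[(a)] Let $\lambda_i$ be an eigenvalue of the state $S$, and let $v=(u,\phi)$ be its eigenvector, extended by $\phi_j=0$ for $j\notin S$. Then $\phi_j\ne0$ for $j\in S$ and $(Kv)_{n+j}\neq0$ for $j\notin S$. If $S\ne\emptyset$, then $\adj G_S(\lambda_i)$ is a nonzero multiple of $(\phi_j\phi_k)_{j,k\in S}$. Moreover $u^TM_uu\ne0$, and a variation $\delta K$ with $M$ fixed gives
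\begin{equation}\label{var}
\delta\lambda_i=-\frac{v^T\,\delta K\,v}{u^TM_uu}.
\end{equation}
\item[(b)] A simple system $\wt P$ is equivalent to $P$ if and only if $\wt G=DGD$ for a constant nonsingular diagonal matrix $D$. Equivalent simple normal forms differ only by a permutation of the modes $l$ and sign changes of modes and electrodes.
\end{enumerate}
\end{lem}

\begin{proof}
(a) If either of the first two assertions failed for some $j$, then $\lambda_i$ would also be an eigenvalue of the state $S\triangle\{j\}$. The kernels of the symmetric matrices $P_S(\lambda_i)$ and $G_S(\lambda_i)$ are spanned by $v$ and $\phi$, restricted to $S$. This determines their adjugates up to nonzero factors. Jacobi's formula for the derivative of $f_S$ gives the remaining assertions.

(b) Necessity is clear. For sufficiency we may take both systems in normal form, so that $D^2=I$. Every $b_{lj}$ is nonzero, since otherwise $-a_l$ would be a root of $f_j$. By (\ref{G}), the poles and residues of $G$ determine the $a_l$, and the corresponding rows of $(b_{lj})$ up to sign.
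\end{proof}

No state is distinguished from the others. To see this, list electrode $j$ last, keep $M$, and make the replacement
\[
K=\begin{bmatrix}K'&y\\y^T&\kappa\end{bmatrix}\longmapsto
\begin{bmatrix}K'-yy^T/\kappa&y/\kappa\\y^T/\kappa&-1/\kappa\end{bmatrix}.
\]
This \emph{pivot} at $j$ interchanges potential and charge at that electrode, up to a sign. It is the symmetric principal pivot transform \cite{Tsatsomeros}; its role as a symmetry of principal minors is known from \cite{Holtz}. By Schur complementation, it replaces $f_S$ by $\pm f_{S\triangle\{j\}}/\kappa$. Pivots take systems to systems, commute with each other and respect equivalence. Pivoting twice at $j$ changes the sign of electrode $j$. By Lemma \ref{basic}(b), a pivot followed by normalization is therefore a local biholomorphism of $\C^d$ at every simple point. So we may relabel the states by $S\mapsto S\triangle R$ for any $R\subseteq[m]$.

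Label the $N$ eigenvalues of a simple normal form, each label belonging to a definite state. They are locally holomorphic functions of $x$. The \emph{support} of a tangent vector $\xi\in\C^d$ is the set of labels $i$ with $\delta\lambda_i(\xi)\ne0$. We identify a family of states with the set of its labels.

For $m=2$, let $q=f_\emptyset G_{12}$, a polynomial of degree at most $n$. Then
\begin{equation}\label{square}
f_1f_2-f_\emptyset f_{12}=q^2.
\end{equation}

\begin{lem}\label{two}
Let $m=2$, let $x$ be simple, and put $\Pi=f_\emptyset f_1f_2f_{12}$. Then $q$ is coprime to $\Pi$. There is a linear bijection $\xi\mapsto h$ from $\C^d$ to the polynomials of degree at most $3n$ such that, for every label $i$ of every state $S$,
\begin{equation}\label{RS}
\delta\lambda_i(\xi)=(-1)^{|S|+1}\,\frac{q(\lambda_i)\,h(\lambda_i)}{\Pi'(\lambda_i)}.
\end{equation}
\end{lem}

\begin{proof}
By (\ref{square}), a common root of $q$ and $\Pi$ would be an eigenvalue of two states. Let $F=f_\emptyset f_{12}/(f_1f_2)=1-q^2/(f_1f_2)$. Differentiating along $\xi$ gives
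\[
\frac{\delta F}{F}=\frac{qh}{\Pi},\qquad h=q\,\delta(f_1f_2)-2f_1f_2\,\delta q .
\]
Taking residues at $\lambda_i$ yields (\ref{RS}).

Suppose $h=0$. Then all $\delta\lambda_i$ vanish. The leading coefficients of $f_\emptyset,f_1,f_2$ are constant, so $\delta f_\emptyset=\delta f_1=\delta f_2=0$, and then $\delta q=0$. Thus $\delta a_l=0$ and $\delta G=0$. Since $b_{lj}\neq0$, (\ref{G}) gives $\xi=0$. Both spaces have dimension $3n+1$, so the map is bijective.
\end{proof}

\begin{thm}\label{local}
Let $P$ be simple. Every nonzero tangent vector at a normal form of $P$ has at least $N/4$ labels in its support. Every system $\wt P$ sufficiently close to $P$ is either equivalent to $P$ or satisfies $w(P,\wt P)\ge N/4$. The value $N/4$ is attained arbitrarily close to $P$.
\end{thm}

\begin{proof}
We prove the first assertion by induction on $m$. For $m=2$ it follows from (\ref{RS}), because $h\neq0$ has at most $3n$ roots.

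Let $m\ge3$, and let $\xi$ have fewer than $N/4$ labels in its support. Each $j$ divides the states into two halves, according to whether they contain $j$. One half carries fewer than $N/8$ labels of the support. After pivots we may assume, for every $j$, that this is the half not containing $j$. These states are those of the simple subsystem $x_{[m]\setminus\{j\}}$, which has $N/2$ eigenvalues. By induction, all components of $\xi$ that do not involve electrode $j$ vanish. Each component involves at most two electrodes and $m\ge3$, so $\xi=0$.

It follows that $(\lambda_i)_{i\notin Z}$ is an immersion, and hence locally injective on $\C^d$, for every set $Z$ of fewer than $N/4$ labels. For $\wt P$ near $P$, a common root of $f_S$ and $\wt f_S$ has the same label in both systems. This proves the second assertion.

Finally, a small change of the $(1,2)$ and $(2,1)$ entries of $K_\phi$ affects only the states containing $\{1,2\}$. By Lemma \ref{basic}(a) it moves all their $N/4$ eigenvalues.
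\end{proof}

To assign several eigenvalues, we need to know that the eigenvalues within a state play the same role. Let $\mathcal L$ be the variety of simple systems together with an ordering of the eigenvalues in each state.

\begin{lem}\label{irred}
The variety $\mathcal L$ is irreducible.
\end{lem}

\begin{proof}
It is a finite unramified cover of the connected smooth variety of simple systems, so it suffices to show that it is connected. In view of the pivots, it is enough to find loops that permute the roots of $f_\emptyset$ arbitrarily and return all other eigenvalues to themselves.

Let $f=\sum_k\alpha_k\lambda^k$ be monic of degree $n$, with $\alpha_k=0$ for $k>n$. Take its symmetric linearization \cite{Lancaster},
\[
M_u=(\alpha_{k+l-1})_{k,l=1}^n,\qquad K_u=\diag\bigl(\alpha_0,\,-(\alpha_{k+l-2})_{k,l=2}^n\bigr).
\]
Then $\det M_u=\pm1$ and $(\lambda M_u+K_u)(1,\lambda,\dots,\lambda^{n-1})^T=fe_1$, so $\det(\lambda M_u+K_u)=\pm f$. Let $K_\phi=-I$, and let every column of $K_{u\phi}$ be $e_1$. The resulting system has $f_S=\pm(f+|S|)$.

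On a small ball of systems around the one with $f=\lambda^n$, each $f_S$ with $S\neq\emptyset$ has simple roots, which are single-valued on the ball. Loops of polynomials $f$ with small distinct roots stay in this ball and realize every permutation of the roots of $f_\emptyset$. The systems that are not simple form a proper algebraic subset, so these loops can be perturbed to avoid them.
\end{proof}

For a set $Z$ of labels, let $\nu(Z)$ be the dimension of the space of tangent vectors supported in $Z$. Thus $d-\nu(Z)$ is the rank of the differentials $\delta\lambda_i$, $i\notin Z$. These ranks are constant on a Zariski open subset of $\mathcal L$. By Lemma \ref{irred}, for a generic system \emph{$\nu$ is invariant under permutations of the labels within each state}.

Let $V\subseteq\C^N$ be the Zariski closure of the set of labelled spectra of simple systems. By Lemma \ref{irred} and Theorem \ref{local}, $V$ is irreducible of dimension $d$. By continuity of roots, it contains the labelled spectra of all systems.

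\begin{lem}\label{count}
Let $P$ be simple, and let $U$ be a family of $2^{m-1}-t$ states with $t\ge1$. Then $t\le2^{m-1-\nu(U)}$. In particular, $\nu(U)\le m-1$.
\end{lem}

\begin{proof}
We first show, by induction on $s$, that the extended eigenvectors of any $s\ge1$ states span a space of dimension at least $n+\log_2s$. This is clear for $s=1$. For $s\ge2$, choose $j$ that lies in some but not all of these states, and split them into two groups accordingly. By Lemma \ref{basic}(a), one of the linear forms $\phi_j$ and $(Kv)_{n+j}$ vanishes on the eigenvectors of the larger group and not on those of the other. So the dimension is at least $n+\log_2(s/2)+1$.

For $v\in\C^{n+m}$, let $v'$ be $v$ without its last entry. Let $y$ be the last column of $K$ without its last entry. If only $y$ is varied, symmetrically, then (\ref{var}) reads
\begin{equation}\label{column}
\delta\lambda_i=-\frac{2\phi_m}{u^TM_uu}\,\delta y^Tv'.
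\end{equation}
The eigenvectors of the states containing $m$ lie in the hyperplane $(Kv)_{n+m}=0$, on which $v\mapsto v'$ is injective.

We now use induction on $m$. For $m=2$, Lemma \ref{two} gives $\nu(\emptyset)=0$, and $\nu(U)=1$ when $U$ is a single state. Let $m\ge3$, and let $U_0$ consist of the states in $U$ that do not contain $m$. After a pivot, $U_0$ has at most half the states of $U$. Write their number as $2^{m-2}-t_0$. Let $t_1\ge1$ be the number of states that contain $m$ and are not in $U$. Then
\[
t\le2t_0,\qquad t=t_0+t_1-2^{m-2}.
\]
Project the tangent vectors supported in $U$ to the coordinates $x_{[m-1]}$. Let $\nu_0$ and $\nu_1$ be the dimensions of the image and the kernel, so that $\nu(U)=\nu_0+\nu_1$. By induction, $t_0\le2^{m-2-\nu_0}$. By (\ref{column}) and the first paragraph, $t_1\le2^{m-1-\nu_1}$. If $\nu_1=0$, the inequality $t\le2t_0$ finishes the proof. If $\nu_1\ge1$, then
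\[
t\le2^{m-2}\bigl(2^{-\nu_0}+2^{1-\nu_1}-1\bigr)\le2^{m-1-\nu_0-\nu_1},
\]
because $\alpha+\beta-1\le\alpha\beta$ for $\alpha,\beta\le1$.
\end{proof}

\begin{lem}\label{weights}
Let $P$ be generic and $1\le p\le n$. If $\nu(Z)\ge p$, then $|Z|\ge\omega_p$.
\end{lem}

\begin{proof}
We first reduce to whole states, by an argument known for multisymmetric matroids \cite[Lemma 2.8]{Crowley}. Take $Z$ minimal with $\nu(Z)\geq p$. Let $U$ be the family of states that meet $Z$, and let $s$ be their number. For a label $i$ of $U$ outside $Z$, choose $i'\in Z$ in the same state. By symmetry and minimality,
\[
\nu\bigl((Z\setminus\{i'\})\cup\{i\}\bigr)=\nu(Z)>\nu(Z\setminus\{i'\}).
\]
So some vector supported in $Z\cup\{i\}$ has $\delta\lambda_i\ne0$. These $ns-|Z|$ vectors are independent modulo the vectors supported in $Z$. Hence
\[
\nu(U)\ge p,\qquad |Z|\ge ns-\nu(U)+p .
\]

If $s<2^{m-1}$, Lemma \ref{count} gives $p\le\nu(U)\le m-1$ and
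\[
|Z|\ge \tfrac N2-\bigl(n2^{m-1-\nu(U)}+\nu(U)\bigr)+p\ge\tfrac N2-n2^{m-1-p}=\omega_p.
\]
Here we used that $n2^{m-1-k}+k$ is nonincreasing on the integers $k\le m-1$.

If $s\ge2^{m-1}$, choose a subfamily $U'$ of $2^{m-1}-1$ states. Removing a state lowers $\nu$ by at most $n$, and $\nu(U')\le m-1$. Therefore $|Z|\ge N/2-n-(m-1)+p$. This equals $\omega_p$ for $p\ge m-1$, and is at least $\omega_p$ for $p<m-1$ by the same monotonicity.
\end{proof}

We can now solve the EEP-SE for generic data.

\begin{thm}\label{embed}
Let $P$ be generic, let $1\le p\le n$, and let $\omega_p$ be given by (\ref{omega}).
\begin{enumerate}
\item[(a)] For all $(\mu_1,\dots,\mu_p)$ outside a proper algebraic subset of $\C^p$, which depends on $P$, every system $\wt P$ that has $\mu_1,\dots,\mu_p$ among its eigenvalues satisfies $w(P,\wt P)\ge\omega_p$.
\item[(b)] Any $p$ open-circuit eigenvalues of $P$ can be replaced by any sufficiently close numbers $\mu_1,\dots,\mu_p$ by an update with $w(P,\wt P)\le\omega_p$ that changes only the last row and column of $K$. If $P$ is definite and the $\mu_i$ are real, then $\wt P$ can be taken definite.
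\end{enumerate}
\end{thm}

\begin{proof}
(a) Let $|Z|<\omega_p$, and project $V$ by forgetting the coordinates in $Z$. The image has dimension $d-\nu(Z)$, with $\nu$ taking its generic value. For generic $P$, the whole fibre through its labelled spectrum therefore has dimension $\nu(Z)$, which is less than $p$ by Lemma \ref{weights}. If $w(P,\wt P)<\omega_p$, then a labelled spectrum of $\wt P$ lies in one of these finitely many fibres. The $p$-tuples of coordinates of their points lie in an algebraic subset of $\C^p$ of dimension less than $p$.

(b) Let $Q$ consist of the first $m-1$ rows of $-K_\phi^{-1}K_{u\phi}^T$. Generically, its first $\min(p,m-1)$ rows are independent. The vectors $v'$ of the state $[m]$ form a basis of $\{(u,Qu):u\in\C^n\}$, and those of the state $\{m\}$ form a basis of $\{(u,0):u\in\C^n\}$. Let $X$ denote the set of $p$ labels to be replaced.

If $p\le m-1$, take the entries $(1,m),\dots,(p,m)$ of $K_\phi$ as unknowns, and put $Y=\emptyset$. By (\ref{column}), the Jacobian of $(\lambda_i)_{i\in X}$ is nonsingular for some choice of $X$. The only states affected are those that contain $m$ and meet $\{1,\dots,p\}$. They have $\omega_p$ eigenvalues.

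If $p\ge m$, take all $n+m-1$ entries of $y$ as unknowns. Choose $X$ so that its vectors $Qu$ span $\C^{m-1}$. Its vectors $v'$ can be completed to a basis of $\C^{n+m-1}$ by those of a set $Y$ of $n+m-1-p$ labels of the state $\{m\}$. By (\ref{column}), the Jacobian of $(\lambda_i)_{i\in X\cup Y}$ is nonsingular. An update of $y$ that keeps the eigenvalues in $Y$ moves at most $N/2-|Y|=\omega_p$ eigenvalues.

In both cases the Jacobian determinant is a regular function on $\mathcal L$ that is not identically zero. By Lemma \ref{irred}, for generic $P$ it is nonzero for every choice of $X$ and $Y$ of these sizes. The inverse function theorem gives $\wt P$. A definite system has real eigenvalues and eigenvectors, so in that case the real inverse function theorem applies, and small updates stay definite.
\end{proof}

The proof of (b) is summarized in Algorithm 1. For generic $P$ the Jacobian is nonsingular, so the iteration converges when the targets are close enough.

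\begin{algorithm}[h]
\caption{An update that moves at most $\omega_p$ eigenvalues.}
{\bf Input:} $M_u$, $K$, a set $X$ of $p$ open-circuit labels, and targets $\mu_i$, $i\in X$.\\
{\bf Output:} $\wt K$, with $\wt M=M$.
\begin{algorithmic}[1]
\State If $p\le m-1$, use the entries $(1,m),\dots,(p,m)$ of $K_\phi$ as unknowns and set $Y=\emptyset$.
\State If $p\ge m$, use all of $y$ as unknowns and choose a set $Y$ of $n+m-1-p$ labels of the state $\{m\}$.
\State Solve $\wt\lambda_i=\mu_i$ $(i\in X)$ and $\wt\lambda_i=\lambda_i$ $(i\in Y)$ by Newton's method, starting from $K$ and using the Jacobian (\ref{column}).
\end{algorithmic}
\end{algorithm}

\section{Updates that move less than a quarter of the eigenvalues}

Theorems \ref{local} and \ref{embed} leave room for large updates that reach special targets with $w<N/4$. We describe two kinds, for a simple system $P$.

Adding $t$ to the $(j,k)$ and $(k,j)$ entries of $K_\phi$, where $j\ne k$, affects only the states containing $\{j,k\}$, and gives
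\begin{equation}\label{shift}
\wt f_{jk}=f_{jk}-f_\emptyset\,t\,(2G_{jk}+t).
\end{equation}
So an eigenvalue $\lambda_i$ of the state $\{j,k\}$ is kept if
\begin{equation}\label{refl}
t=-2G_{jk}(\lambda_i),
\end{equation}
and this $t$ is nonzero by Lemma \ref{basic}(a). We call this update the \emph{reflection} defined by $\{j,k\}$ and $\lambda_i$. If $\lambda_i$ belongs to another state $S$, the reflection is defined by pivoting at the electrodes in $S\triangle\{j,k\}$, applying (\ref{refl}), and undoing the pivots. There are $\binom m2N$ reflections, and each moves at most $N/4-1$ eigenvalues. Up to equivalence, pivots take reflections to reflections.

For $m=2$, we call $\wt P$ an \emph{exchange} of $P$ if $\wt f_1\wt f_2$ is proportional to $f_1f_2$ and $\wt f_\emptyset\wt f_{12}$ is proportional to $f_\emptyset f_{12}$. An exchange only redistributes eigenvalues between complementary states.

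\begin{lem}\label{gen}
For generic $P$, all reflections are systems. Moreover, for $P$ and for every system obtained from it by pivots, and for all $j\ne k$,
\begin{equation}\label{star}
G_{jk}\text{ takes distinct values at the $n$ roots of }f_{jk}.
\end{equation}
\end{lem}

\begin{proof}
These are finitely many Zariski open conditions on simple systems. By pivoting and renumbering, it suffices to find one system that satisfies those for the pair and state $\{1,2\}$. For (\ref{weak}), the values of $G_{12}$ at the roots of $f_{12}$ are
\[
\frac{l+1}{1+(l+1)^2}+O(\varepsilon^2),\qquad l=1,\dots,n.
\]
For small $\varepsilon$ they are distinct and lie in $(0,1/2)$. Hence $|t|<1$ in (\ref{refl}), and the reflected systems are definite.
\end{proof}

The next lemma compares the tangent spaces of two systems with two electrodes.

\begin{lem}\label{exch}
Let $m=2$. Let $x,\wt x$ be simple normal forms, $Z$ a set of fewer than $2n$ labels, and $L:\C^d\to\C^d$ a linear map, such that
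\[
\wt\lambda_i=\lambda_i,\qquad \delta\wt\lambda_i\circ L=\delta\lambda_i\qquad(i\notin Z).
\]
Let $U$ be a family of $s$ states, containing $z$ labels of $Z$, such that $L$ takes vectors supported in $U$ to vectors supported in $U$. If $z\le n-2$ and $2z<(s-1)n$, then
\[
\wt q=\pm q,\qquad \wt f_1\wt f_2=f_1f_2,\qquad \wt f_\emptyset\wt f_{12}=f_\emptyset f_{12}.
\]
\end{lem}

\begin{proof}
Write $\prod_{S\in U}f_S=\kappa\zeta$ and $\prod_{S\in U}\wt f_S=\kappa\wt\zeta$, where the roots of $\kappa$ are the $sn-z$ eigenvalues of $U$ with labels outside $Z$. Put $e=(s-1)n$. In Lemma \ref{two}, the vectors supported in $U$ correspond to $h=g\prod_{S\notin U}f_S$ with $\deg g\le e$. Let $\theta=q\wt\zeta/(\wt q\zeta)$, which is finite and nonzero at the roots of $\kappa$. By (\ref{RS}) and the hypothesis on $L$, for each such $g$ the function $\theta g$ agrees at these roots with a polynomial of degree at most $e$.

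We now use the standard argument for uniqueness of the multipliers of a generalized Reed--Solomon code. Let $g_k$ be the polynomial obtained from $g=\lambda^k$, for $0\le k\le e$. Each $\lambda g_k-g_{k+1}$ has degree at most $e+1$ and at least $sn-z\ge e+2$ roots, so it is zero. Thus $g_e=\lambda^eg_0$, which forces $g_0$ to be a constant, necessarily nonzero.

The polynomial $q\wt\zeta-g_0\wt q\zeta$ has degree at most $n+z<sn-z$ and vanishes at the roots of $\kappa$. Hence it is zero. Since $q$ and $\zeta$ are coprime, $\wt\zeta$ is proportional to $\zeta$, and so $\wt q=\gamma q$ for a constant $\gamma$. By (\ref{square}),
\[
\wt f_1\wt f_2-\gamma^2f_1f_2=\wt f_\emptyset\wt f_{12}-\gamma^2f_\emptyset f_{12}.
\]
This polynomial has degree at most $2n$ and vanishes at all $\lambda_i$ with $i\notin Z$, of which there are more than $2n$. So it is zero, and the leading coefficients on the left give $\gamma^2=1$.
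\end{proof}

Let $\Omega\subset\C^d$ be a polydisc of simple normal forms, and let $\Phi$ be a holomorphic map from $\Omega$ to simple normal forms. We use three terms.
\begin{itemize}
\item $\Phi$ is \emph{triangular} if $\Phi(x)_S$ depends only on $x_S$, for every $S$.
\item $\Phi$ \emph{keeps} $\lambda_i$ if, for all $x\in\Omega$, $\lambda_i(x)$ is an eigenvalue of the same state of $\Phi(x)$.
\item $S$ is \emph{fixed} if $\Phi(x)_S$ is equivalent to $x_S$ for all $x\in\Omega$. Subsets of a fixed set are fixed.
\end{itemize}

\begin{lem}\label{one}
Let $\Phi$ be triangular, and let (\ref{star}) hold on $\Omega$. If $|S|\ge3$ and $\Phi$ keeps one eigenvalue of the state $S$, then $S$ is fixed.
\end{lem}

\begin{proof}
All electrode indices in this proof lie in $S$. Freeze the $a_l$ and $b_{lj}$ at arbitrary values. By triangularity the $\wt a_l$ and $\wt b_{lj}$ are frozen too, and $\wt c_{jk}=\psi_{jk}(c_{jk})$ for functions $\psi_{jk}$ of one variable. Let $\lambda_*(c)$ be the kept eigenvalue, and let $\phi,\wt\phi\in\C^S$ be the electrical parts of its two eigenvectors. Differentiating with (\ref{var}) gives
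\begin{equation}\label{grad}
\phi_j\phi_k=\rho\,\psi_{jk}'\,\wt\phi_j\wt\phi_k\qquad(j\ne k),
\end{equation}
where $\rho\ne0$ does not depend on $j,k$. In particular, $\psi'_{jk}\neq0$.

We claim that every $\psi'_{jk}$ is constant. If $|S|\ge4$, then (\ref{grad}) gives $\psi'_{jk}\psi'_{rs}=\psi'_{jr}\psi'_{ks}$ for distinct $j,k,r,s$. Only the first factor involves $c_{jk}$, so it is constant.

Now let $S=\{1,2,3\}$. By the adjugate formula in Lemma \ref{basic}(a), $\phi_2^2/\phi_3^2=f_{13}/f_{12}$ at $\lambda_*$, and likewise with tildes. So (\ref{grad}) gives
\begin{equation}\label{web}
(\psi'_{12})^2\,\frac{f_{12}}{\wt f_{12}}=(\psi'_{13})^2\,\frac{f_{13}}{\wt f_{13}}
\end{equation}
at $\lambda=\lambda_*$. These two rational functions of $\lambda$ do not depend on $c_{23}$, whereas $\partial\lambda_*/\partial c_{23}\ne0$. Hence (\ref{web}) holds for all $\lambda$. As $f_{12}$ and $f_{13}$ are coprime, $f_{12}$ divides $\wt f_{12}$, so both sides are independent of $\lambda$. The left side is independent of $c_{13}$ and the right side of $c_{12}$, so both equal a constant $\gamma$. Writing $c=c_{12}$ and $\psi=\psi_{12}$, we get
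\[
\psi'(c)^2f_{12}(\lambda;c)=\gamma\,\wt f_{12}(\lambda;\psi(c)).
\]
Both $f_{12}$ and $\wt f_{12}$ are quadratic in their second argument. The three coefficients of $f_{12}$ span the same space as $f_\emptyset$, $f_\emptyset G_{12}$ and $f_{12}$. These are linearly independent, as one sees by evaluating at two roots of $f_{12}$ and using (\ref{star}). Therefore the three independent functions $\psi'^2$, $c\psi'^2$, $c^2\psi'^2$ lie in the span of $1,\psi,\psi^2$, and form a basis of it. Thus
\[
1=\psi'^2R_0(c),\qquad \psi=\psi'^2R_1(c)
\]
for polynomials $R_0,R_1$ of degree at most two. So $\psi=R_1/R_0$ is rational. A finite pole of $\psi$ would be a pole of order at least four of $\psi'^2=1/R_0$, which is impossible. Hence $\psi$ is a polynomial, and $\psi'^2R_0=1$ makes $\psi'$ constant. The same argument applies to the other pairs, and the claim follows.

Evaluating (\ref{grad}) at one point now shows that $\psi'_{jk}=\eta_j\eta_k$ for nonzero constants $\eta_j$. Put $D=\diag(\eta_j)$. Then
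\[
H(\lambda)=D^{-1}\wt G_S(\lambda)D^{-1}-G_S(\lambda)
\]
does not depend on the $c_{jk}$. By (\ref{grad}), at every point the numbers $\eta_j\wt\phi_j/\phi_j$ have all pairwise products equal. There are at least three of them, so they are equal. Thus $D\wt\phi$ is proportional to $\phi$, and $H(\lambda_*)\phi=0$.

It remains to see that $(\lambda_*,\phi)$ ranges over an open set. The map $E\mapsto E\phi$, from symmetric matrices with zero diagonal to $\C^S$, is onto. Indeed, a vector $\sigma$ annihilating its image satisfies $\sigma_j/\phi_j+\sigma_k/\phi_k=0$ for all $j\ne k$, so $\sigma=0$. Hence, for each $(\lambda',\phi')$ near $(\lambda_*,\phi)$, a small change of the $c_{jk}$ achieves $G_S(\lambda')\phi'=0$. By simplicity, $\lambda'$ is then the continuation of $\lambda_*$, so $H(\lambda')\phi'=0$. Thus $H=0$, and Lemma \ref{basic}(b) shows that $S$ is fixed.
\end{proof}

The following theorem is the main result of this section. It places no restriction on the size of the update.

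\begin{thm}\label{global}
Let $n\ge2$, let $P$ be generic, and let $\wt P$ be any system of the same size.
\begin{enumerate}
\item[(a)] Let $m\ge3$. Then $w(P,\wt P)<N/4$ if and only if $\wt P$ is equivalent to $P$ or to one of its $\binom m2N$ reflections. The reflections are pairwise inequivalent, and each has $w=N/4-1$.
\item[(b)] Let $m=2$. If $w(P,\wt P)<N/4-1$, then $\wt P$ is an exchange of $P$. The reflections have $w=N/4-1$ and are not exchanges. Every redistribution of eigenvalues between complementary states, with $n$ in each state, is realized by an exchange.
\end{enumerate}
\end{thm}

\begin{proof}
Consider pairs $(P,\wt P)$ in which $P$ is simple and satisfies the conclusions of Lemma \ref{gen}. For $m\ge3$, call such a pair \emph{exceptional} if $w<N/4$ and $\wt P$ is equivalent neither to $P$ nor to a reflection with $w=N/4-1$. For $m=2$, call it exceptional if $w\le n-2$ and $\wt P$ is not an exchange. The exceptional pairs form a constructible set, which is invariant under equivalences and simultaneous pivots. We suppose that their first members are Zariski dense and derive a contradiction.

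\emph{Step 1: a holomorphic family of updates.} By Chevalley's theorem and generic smoothness, there are a polydisc $\Omega$ of normal forms and a holomorphic map $x\mapsto\wt P(x)$ such that every $(x,\wt P(x))$ is exceptional. After passing to a smaller polydisc, the set $Z$ of moved labels is the same for all $x$, and $|Z|<N/4$.

By Theorem \ref{local}, $(\lambda_i)_{i\notin Z}$ is an immersion on $\Omega$. Its values are projections of labelled spectra of the $\wt P(x)$. The spectra of the systems that are not simple lie in a proper algebraic subset of $V$, of dimension less than $d$. So some $\wt P(x)$ is simple. Passing to a smaller polydisc and normalizing, we obtain a holomorphic map $\Phi$ from $\Omega$ to simple normal forms with
\begin{equation}\label{kept}
\wt\lambda_i(\Phi(x))=\lambda_i(x)\qquad(i\notin Z).
\end{equation}
If $m=2$, apply Lemma \ref{exch} with $L$ the derivative of $\Phi$ and $U$ the family of all four states. It shows that $\Phi(x)$ is an exchange, a contradiction. In Steps 2--4, let $m\ge3$.

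\emph{Step 2: $\Phi$ is triangular after pivots.} As in the proof of Theorem \ref{local}, we may pivot so that, for every $j$, fewer than $N/8$ labels of $Z$ belong to states not containing $j$. We again take the domain to be a polydisc. Differentiate the equations (\ref{kept}) of these states with respect to a coordinate that involves electrode $j$. The right sides give zero. By Theorem \ref{local} for the subsystem $\Phi(x)_{[m]\setminus\{j\}}$, the derivative of this subsystem is zero. This holds for all $j$, so $\Phi$ is triangular.

\emph{Step 3: at most one pair of electrodes is not fixed.} Suppose that $\{1,2\}$ is not fixed. By Lemma \ref{one}, all $N/4-n$ labels of the states that properly contain $\{1,2\}$ lie in $Z$. Let $z_S$ be the number of labels of $Z$ in the state $S$. Then
\begin{equation}\label{budget}
\sum_{|S|\le2}z_S\le n-1.
\end{equation}

We first note that a pair $\{j,k\}$ is fixed if the conclusion of Lemma \ref{exch} holds for its subsystem throughout $\Omega$. Indeed, $\wt f_\emptyset$ then divides $f_\emptyset f_{jk}$. It is independent of $c_{jk}$, while every root of $f_{jk}$ has nonzero derivative in $c_{jk}$. So $\wt f_\emptyset=f_\emptyset$. Similarly, $\wt f_j$ divides $f_jf_k$. It is independent of $b_{1k},\dots,b_{nk}$, while every root of $f_k$ has nonzero gradient in these variables by (\ref{var}). So $\wt f_j=f_j$ and $\wt f_k=f_k$. Together with $\wt q=\pm q$, this gives equivalence by Lemma \ref{basic}(b).

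Now apply Lemma \ref{exch} to the subsystem on $\{j,k\}$, with $L$ the derivative of $x_{\{j,k\}}\mapsto\Phi(x)_{\{j,k\}}$ and $U=\{\{j\},\{k\},\{j,k\}\}$. The vectors supported in $U$ are those with all $\delta a_l=0$, and $L$ preserves this condition by triangularity. The lemma therefore applies if $z_j+z_k+z_{jk}\le n-2$. By (\ref{budget}), every pair that is not fixed satisfies
\[
z_j+z_k+z_{jk}=n-1.
\]
Suppose that a second pair is not fixed. Since $n-1\ge1$, (\ref{budget}) forces it to share an electrode with $\{1,2\}$, say electrode $1$. It also forces $z_1=n-1$ and $z_2=z_{12}=0$. Apply Lemma \ref{exch} to the subsystem on $\{1,2\}$ with $U=\{\{2\},\{1,2\}\}$, $s=2$ and $z=0$. The vectors supported in $U$ are those with all $\delta a_l=\delta b_{l1}=0$, and this condition is again preserved. So $\{1,2\}$ is fixed, a contradiction.

\emph{Step 4: the update is a reflection.} Number the electrodes so that all pairs other than $\{1,2\}$ are fixed, and take $x\in\Omega$. All pairs $\{j,3\}$ are fixed. So, after sign changes of the electrodes, $\wt G$ and $G$ have the same diagonal and the same third column. Their residues are symmetric matrices of rank one with no zero entry, and are therefore determined by the third column. Hence $\wt G-G$ is constant. For a fixed pair we have $\wt G_{jk}=\pm G_{jk}$, and the residues show that the sign is $+$.

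Thus $\Phi(x)$ is equivalent to $x$ with $c_{12}$ replaced by some $c_{12}+t$. Since $(x,\Phi(x))$ is exceptional, $t\ne0$, and $\{1,2\}$ is not fixed. By (\ref{budget}), some eigenvalue $\lambda_i$ of the state $\{1,2\}$ is kept. Then (\ref{shift}) gives (\ref{refl}), and by (\ref{star}) no other eigenvalue of this state is kept. So $\Phi(x)$ is equivalent to a reflection with $w=(N/4-n)+(n-1)=N/4-1$. This is the required contradiction.

\emph{Step 5: the remaining assertions.} We have shown that a generic $P$ belongs to no exceptional pair. By (\ref{shift}) and (\ref{star}), a reflection moves exactly $n-1\geq1$ eigenvalues in the state of its defining eigenvalue, so it is not equivalent to $P$. For $m\ge3$ it must therefore have $w=N/4-1$. The set of moved labels then determines both $\{j,k\}$ and $\lambda_i$, so different reflections are inequivalent.

For $m=2$, a reflection moves $n-1$ eigenvalues of one state and none of the complementary state, so it is not an exchange. Finally, choose any factorizations $f_1f_2=\wt f_1\wt f_2$ and $f_\emptyset f_{12}=\wt f_\emptyset\wt f_{12}$ into polynomials of degree $n$, with $\wt f_\emptyset$ monic. Put
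\[
\wt G=\frac1{\wt f_\emptyset}\begin{bmatrix}\wt f_1&q\\q&\wt f_2\end{bmatrix}.
\]
By (\ref{square}), $\det\wt G=\wt f_{12}/\wt f_\emptyset$. So $\wt G$ has $n$ simple poles with symmetric residues of rank one, and its value at infinity has nonzero principal minors. It therefore has the form (\ref{G}), and defines a system with the chosen polynomials.
\end{proof}

The proof does not give equations for the exceptional set of systems $P$. Theorem \ref{local} is the statement that holds under the explicit hypothesis of simplicity alone.

\section{Numerical examples}

For $n=100$ and $m=4$ there are $N=1600$ eigenvalues. Formula (\ref{omega}) gives $\omega_1=400$, $\omega_2=600$, and $\omega_p=697+p$ for $3\le p\le100$. The two examples below are exact. They show that reflections and exchanges both occur among definite systems.

\begin{exa}\rm
Let $n=2$, $m=3$ and
\[
M_u=I_2,\qquad K_u=\diag(1,6),\qquad K_{u\phi}=\begin{bmatrix}1&1&2\\1&2&1\end{bmatrix},\qquad K_\phi=-I_3.
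\]
The $16$ eigenvalues are distinct. The state $\{1,2\}$ has the eigenvalue $-12$, and $G_{12}(-12)=14/33$. The corresponding reflection sets $\wt c_{12}=-28/33$, so the updated system is definite. The monic characteristic polynomials are as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
State&Original&Updated\\
\midrule
$\emptyset$&$(\lambda+1)(\lambda+6)$&unchanged\\
$\{1\}$&$\lambda^2+9\lambda+13$&unchanged\\
$\{2\}$&$\lambda^2+12\lambda+16$&unchanged\\
$\{3\}$&$\lambda^2+12\lambda+31$&unchanged\\
$\{1,3\}$&$\lambda^2+14\lambda+39$&unchanged\\
$\{2,3\}$&$\lambda^2+17\lambda+50$&unchanged\\
$\{1,2\}$&$(\lambda+12)(\lambda+2)$&$(\lambda+12)(\lambda+554/305)$\\
$\{1,2,3\}$&$\lambda^2+19\lambda+59$&$\lambda^2+(5739\lambda+19619)/305$\\
\bottomrule
\end{tabular}
\end{center}
Exactly $3=N/4-1$ eigenvalues have moved.
\end{exa}

\begin{exa}\rm
Let $m=2$, and let $P$ be any simple definite system in normal form. Let $\alpha$ and $\beta$ be the $k$th smallest eigenvalues of the states $\{1\}$ and $\{2\}$. By interlacing, no $-a_l$ lies between them. So the numbers
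\[
r_l=\sqrt{\frac{a_l+\beta}{a_l+\alpha}}
\]
are real and positive. Replace $b_{l1}$ by $r_lb_{l1}$ and $b_{l2}$ by $b_{l2}/r_l$. Comparing residues and values at infinity gives
\[
\wt G_{11}=\frac{\lambda-\beta}{\lambda-\alpha}\,G_{11},\qquad
\wt G_{22}=\frac{\lambda-\alpha}{\lambda-\beta}\,G_{22},\qquad \wt G_{12}=G_{12}.
\]
The updated system is definite. It has $\alpha$ and $\beta$ interchanged and keeps the other $4n-2$ eigenvalues, so $w=2$ for every $n$. By Theorem \ref{global}(a), a generic system with three or more electrodes has no update with $w=2$.
\end{exa}

\end{document}
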